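# On the Best Possible Conditioning of Feature Matrices in Ridgeless Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well conditioned the feature matrix of $n$ i.i.d. samples can be made by choosing the $p$ features freely. We prove that Gaussian features are asymptotically optimal. If $p/n\to\gamma$, the probability that the condition number falls below any fixed number smaller than $(1+\sqrt\gamma)/|1-\sqrt\gamma|$ is exponentially small, uniformly over all input distributions and feature maps. Near the interpolation threshold, we prove a non-asymptotic lower bound of the optimal order $\min\{n,p\}/(|n-p|+1)$, and we bound the intermediate singular values as well. Neither condition number bound needs moments, isotropy, full rank or independent components. It follows that no full-rank feature map lets gradient descent fit label noise quickly near the threshold. We also show that the known lower bound on the expected noise-induced error holds, up to a small loss, with exponentially high probability.

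## 1 Introduction

Ridgeless regression behaves badly when the number of samples $n$ is close to the number of features $p$. Holzmüller (2021) showed that the statistical side of this problem cannot be solved by designing better features. For every square-integrable feature map with invertible second moment matrix and almost surely full-rank feature matrix, label noise of variance $\sigma^2$ causes an expected excess risk of at least $\sigma^2\min\{n,p\}/(|n-p|+1)$. The underparameterized half of this bound goes back to Mourtada (2022).

The problem also has a numerical side. Poggio et al. (2019) pointed out that the condition number of a random matrix peaks at $n=p$. Kuzborskij et al. (2021) connected small singular values to double descent under gradient descent, and Chen and Schaeffer (2021) studied the conditioning of random feature matrices. This raises the following question.

> *Can some feature map avoid the peak in the condition number? More precisely, what is the smallest condition number that any feature map can achieve?*

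Holzmüller's bound does not decide this. It controls the expected sum of the inverse squared singular values of the whitened feature matrix. At $n=p$, even an orthogonal matrix has a sum of the required size.

The results from random matrix theory that we know of have at least one of the following limitations.

1. **They assume independent entries.** This applies to the upper bounds on the least singular value by Rudelson and Vershynin (2008) and Tatarko (2018), and to the condition number bound of Litvak et al. (2019). It also applies to the bounds on intermediate singular values by Szarek (1991), Wei (2017), and Polavarapu and Fernandez (2026). Features computed from a common input are rarely independent.
2. **They assume that quadratic forms in a row concentrate**, as in Bai and Zhou (2008). A designer of features is free to violate this.
3. **They concern rare events.** Gregoratti and Maran (2020) allow arbitrary i.i.d. rows and show that a square matrix has infinite expected condition number. This is the closest result in generality, but it gives no growth of the typical condition number with $n$.

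Our contributions are as follows.

- In Section 3, we determine the smallest achievable condition number for every limiting aspect ratio, assuming only that the rows are i.i.d. We also prove a non-asymptotic bound under the same assumption.
- In Section 4, we derive distribution-independent lower bounds for gradient-based training. We also strengthen the bounds of Holzmüller and Mourtada to tail bounds.
- In Section 5, we show in which respects our results are sharp.

The main theorem is an analogue of the Alon–Boppana bound for regular graphs (Nilli, 1991). Its constant also appears in the deterministic row selection theorem of Batson et al. (2012). Srivastava and Trevisan (2018) prove related lower bounds for graph sparsifiers. All proofs are in the appendix.

## 2 Basic Setting and Notation

Let $(x_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, be i.i.d., and let $\phi$ be a measurable feature map with values in $\mathbb R^p$. The feature matrix $Z\in\mathbb R^{n\times p}$ has rows $z_i=\phi(x_i)$. Their common law $P_Z$ can be any distribution on $\mathbb R^p$. We put
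$$r:=\min\{n,p\},\qquad k:=|n-p|+1 .$$
The singular values of $Z$ are $s_1\ge\dots\ge s_r$. Its condition number is $\kappa(Z):=s_1/s_r$, with $\kappa(Z):=\infty$ if $s_r=0$.

Some secondary results use the following assumptions from Holzmüller (2021).

- **(NOI)** $\mathbb Ey^2<\infty$ and $\operatorname{Var}(y|z)\ge\sigma^2$ almost surely.
- **(MOM)** $\mathbb E|z|^2<\infty$, so that $\Sigma:=\mathbb Ezz^\top$ exists.
- **(COV)** $\Sigma$ is invertible.
- **(FRK)** $Z$ has rank $r$ almost surely.

**Notation.** We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The positive semidefinite order is $\preceq$, and $Z^+$ is the pseudoinverse.

## 3 Lower Bounds for the Condition Number

For standard Gaussian rows and $p/n\to\gamma$, the condition number converges to
$$\kappa^*(\gamma):=\frac{1+\sqrt\gamma}{|1-\sqrt\gamma|}\in(1,\infty]$$
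(Bai and Yin, 1993). No other distribution does better.

**Theorem 1 (Main result).** *Let $p=p_n$ satisfy $p/n\to\gamma\in(0,\infty)$, and let $1\le K<\kappa^*(\gamma)$. There is $c>0$ such that for all sufficiently large $n$,*
$$\sup_{P_Z}\ \mathbb P\big(\kappa(Z)\le K\big)\le e^{-cn}.$$
*The supremum is over all distributions on $\mathbb R^p$.*

For $\gamma=1$, Theorem 1 only says that the condition number diverges. The next theorem gives the height and shape of the peak. It also shows that many singular values are small.

**Theorem 2 (Non-asymptotic bound).** *Let $C:=10^6$. For all $n,p$, all $P_Z$, and all integers $m$ with $k\le m\le r/C$:*

*(a)* $\ \mathbb P\big(s_{r+1-m}>C\,\tfrac mr\,s_1\big)\le e^{-m}$.

*(b) Under (MOM),* $\ \mathbb P\big(s_{r+1-m}>Cm\sqrt{\|\Sigma\|/r}\,\big)\le e^{-m}$.

*In particular, for every $P_Z$ and every integer $m\ge k$,*
$$\mathbb P\Big(\kappa(Z)<\frac{r}{Cm}\Big)\le e^{-m}.\tag{1}$$

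Part (b) has the same order and the same type of tail as the upper bound of Wei (2017), which assumes i.i.d. subgaussian entries. Here, the entries of a row may be arbitrarily dependent and need only two moments.

Since the bounds are uniform in $P_Z$, conditioning on a random parameter gives the following.

**Corollary 3 (Random features).** *Theorem 1, Theorem 2(a) and (1) also hold for $z_i=\phi_\theta(x_i)$ whenever $\theta$ is independent of the sample.*

This covers random neural network features with any activation function and finite-width neural tangent features. It also covers importance weighting and preconditioners fitted on independent data.

**Idea of the proofs.** For Theorem 1, suppose that some distribution beats the Gaussian value. After rescaling, its spectrum is then bounded. This rules out sparse behavior, because a direction that sees a large coordinate with probability of order $1/n$ will sometimes see many of them. Consequently, the relevant quadratic forms concentrate, and a matrix version of the Marchenko–Pastur equation holds on both sides of the spectrum. The two equations are incompatible when the spectral edges are too close.

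For Theorem 2, we project $N$ rows onto the orthogonal complement of the other rows of a square matrix. If there were few small singular values, many such projected families would be either too long or almost orthogonal. Both possibilities give more volume than $N$ i.i.d. vectors in $\mathbb R^N$ can span.

## 4 Consequences for Ridgeless Regression

Let $L(\beta):=\frac1n|Z\beta-y|^2$. Consider a method whose $T$-th iterate satisfies
$$y-Z\beta_T=q(ZZ^\top)y,$$
where $q$ is a polynomial of degree at most $T$ with $q(0)=1$. The coefficients of $q$ may depend on $Z$, but not on $y$. This includes gradient descent from zero with step size schedules and momentum. We call the method *stable* if $|q|\le1$ on $[0,s_1^2]$.

**Corollary 4 (Training time).** *Assume (NOI) and (FRK), and let $T\ge1$. For constant-step gradient descent, $q(x)=(1-\eta x)^T$ with $0<\eta\le2/s_1^2$, put $T_*:=\sqrt T$. For any other stable method, put $T_*:=T$. If $m:=\lfloor r/(2CT_*)\rfloor\ge k$, then with probability at least $1-e^{-m}$,*
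$$\mathbb E\big[L(\beta_T)-\min L\ \big|\ Z\big]\ge\frac{\sigma^2}{32\,C\,T_*}.$$

At $n=p$, the training error of gradient descent therefore decays no faster than $T^{-1/2}$ for a number of steps proportional to $n^2$.

We now turn to the test error. Under (NOI) and (MOM), the error caused by label noise, conditionally on $Z$, is at least $\sigma^2V$, where
$$V:=\operatorname{tr}\big((Z^+)^\top\Sigma Z^+\big).$$
Holzmüller (2021) shows $\mathbb EV\ge r/k$. This leaves open whether the peak is caused by rare training sets. The high-probability bound of Muthukumar et al. (2020) for subgaussian features is of order $n/p$, so it has no peak. A simpler volume argument than the one behind Theorem 2 settles this point. Write $(a)_m:=a(a+1)\cdots(a+m-1)$.

**Theorem 5 (The peak is typical).** *Assume (MOM), (COV) and (FRK). Then*
$$\mathbb E\,(n/V)^m\le(k)_m\quad\text{if } p\ge n\ge m\ge1,\qquad \mathbb E\,(1+V)^{-m}\le\frac{(k)_m}{(n+1)_m}\quad\text{if } p\le n,\ m\ge1 .$$
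*In particular, if $k\le r$ and $0<\varepsilon<1$, then*
$$\mathbb P\big(V\le(1-\varepsilon)\,r/k\big)\le e^{-\varepsilon^2k/8}.$$

For $m=1$, Jensen's inequality recovers $\mathbb EV\ge r/k$. At $n=p$, the theorem gives $\mathbb P(V\le n/m)\le m!/m^m$ for all $m\le n$.

## 5 Quality of the Lower Bounds

**The constant in Theorem 1.** Gaussian rows attain it. The theorem therefore also gives a sharp result for sketching. If $\Pi$ has $n$ i.i.d. rows and $U$ is a fixed matrix with $p$ orthonormal columns, then $\Pi U$ has i.i.d. rows. For fixed $\varepsilon\in(0,1)$, placing its singular values in $[1-\varepsilon,1+\varepsilon]$ with constant probability requires $n\ge(1-o(1))\,p/\varepsilon^2$. This holds even if the law of $\Pi$ is adapted to $U$.

**The order in Theorem 2.** For Gaussian rows, $\kappa(Z)$ is at most of order $\max\{n,p\}/k$ in probability (Rudelson and Vershynin, 2009). Together with (1) and $\kappa\ge1$, this shows
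$$\inf_{P_Z}\ \operatorname{median}\kappa(Z)\asymp\frac{\max\{n,p\}}{|n-p|+1}$$
for all $n,p$, with absolute constants. The dependence on $m$ in (a) and (b) is attained by square Gaussian matrices (Szarek, 1991).

**The probabilities.** Let $n\le p$ and let $P_Z$ be uniform on an orthonormal basis. Then $\kappa(Z)=1$ with probability at least $n!/n^n\ge e^{-n}$. Hence the exponent in Theorem 1 cannot be superlinear in general. The example also shows that the bound $\mathbb P(\kappa\le n/t)\le2e^{-ct^2}$, proved by Litvak et al. (2019) for square matrices with i.i.d. subgaussian entries, fails for general i.i.d. rows.

**The i.i.d. assumption.** Both parts of it are needed. The identity matrix has independent rows, and a uniformly random permutation matrix has exchangeable rows.

**What remains open.** We have not optimized $C$, and our proof gives no explicit $c$ in Theorem 1 for $\gamma\ne1$. For $1\ll k\ll n$, we obtain the optimal order but not the optimal leading constant.

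## A Overview

Appendix B collects the tools. We prove Theorem 2 in Appendix C, and then Theorem 1 in Appendix D. Appendix E contains the proofs for Section 4.

## B Matrix Algebra and a Change of Measure

Let $X,Y\succ0$ and $u,v\in\mathbb R$. The formula $w^\top X^{-1}w=\max_\xi(2\xi^\top w-\xi^\top X\xi)$ gives
$$u^2X^{-1}+v^2Y^{-1}\succeq(u+v)^2(X+Y)^{-1}.\tag{2}$$
We also use the variational formula for the parallel sum of Anderson and Duffin (1969):
$$\xi^\top(X^{-1}+Y^{-1})^{-1}\xi=\min_{\xi_1+\xi_2=\xi}\big(\xi_1^\top X\xi_1+\xi_2^\top Y\xi_2\big).\tag{3}$$

Let $e_D(A)$ be the sum of the $D\times D$ principal minors of $A$. It equals the $D$-th elementary symmetric polynomial of the eigenvalues. In the next two lemmas, $N=1000m$ and $D=N-m$.

**Lemma B.1.** *Let $A\succ0$ and $A_0\succeq0$ be $N\times N$ matrices with $\operatorname{rank}(A-A_0)\le m$ and $\operatorname{tr}A_0\le N\theta$. Then $e_D(A^{-1})\ge e^{-m}\theta^{-D}$.*

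*Proof.* With eigenvalues in decreasing order, $\lambda_{m+j}(A)\le\lambda_j(A_0)$. By the AM–GM inequality, the product of the $D$ smallest eigenvalues of $A$ is at most $(N\theta/D)^D\le e^m\theta^D$. Its reciprocal is one of the terms of $e_D(A^{-1})$. ∎

**Lemma B.2.** *Let $u_1,\dots,u_N$ be i.i.d. in an $N$-dimensional Euclidean space, with $\mathbb E|u_1|^2\le v$. Their Gram matrix $U$ satisfies $\mathbb E\,e_D(U)\le e^{-0.97N}v^D$.*

*Proof.* By the Cauchy–Binet and Leibniz formulas, each $D\times D$ principal minor has expectation $D!\,e_D(\mathbb Eu_1u_1^\top)$. Maclaurin's inequality then gives
$$\mathbb E\,e_D(U)\le\binom Nm^2D!\Big(\frac vN\Big)^D=\binom Nm\frac{N^m}{m!}\frac{N!}{N^N}\,v^D .$$
The first two factors on the right are each at most $(1000e)^m$. The third is at most $eNe^{-N}\le(1000e)^me^{-N}$. Finally, $3\log(1000e)<30$. ∎

The next lemma is a form of an entropy argument of Csiszár (1984). It lets us avoid moment assumptions.

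**Lemma B.3.** *Let $z_1,\dots,z_N$ be i.i.d. with law $\mu$ and independent of a random variable $\xi$, where $N\ge1$ is arbitrary. Let $F$ be an event of positive probability that is determined by these variables and is invariant under permutations of the $z_i$. Let $\nu$ be the law of $z_1$ given $F$. Then replacing $\mu$ by $\nu$ does not decrease the probability of $F$.*

*Proof.* The density $f=d\nu/d\mu$ is bounded by $1/\mathbb P(F)$. By Jensen's inequality, the new probability is
$$\mathbb P(F)\,\mathbb E\Big[\prod_if(z_i)\,\Big|\,F\Big]\ge\mathbb P(F)\exp\Big(N\int f\log f\,d\mu\Big)\ge\mathbb P(F).\qquad∎$$

## C Proof of Theorem 2

Submatrices of the inverse are related to projected rows as in Tao and Vu (2010). Averaging over subsets of rows also appears in Litvak et al. (2019). Step 3 uses volume sampling in the manner of Avron and Boutsidis (2013).

**Step 1: Reduction to invertible square matrices.** It suffices to prove (a) and (b) for $n=p$, with $C$ replaced by $C_0:=4\cdot10^5$.

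To see this, form an $n\times n$ matrix $Z'$ by appending zero columns if $n>p$, or by deleting $p-n$ columns if $n<p$. Its rows are i.i.d., and neither $s_1$ nor $\|\Sigma\|$ increases. With $m':=m+k-1\le2m$, interlacing gives $s_{r+1-m}(Z)\le s_{n+1-m'}(Z')$. The square case for $m'$ thus implies the general case for $m$. Inequality (1) follows from (a) if $m\le r/C$, and from $\kappa\ge1$ otherwise.

We may also assume that $Z$ is almost surely invertible. Indeed, add independent $\mathcal N(0,\varepsilon^2)$ noise to the entries and let $\varepsilon\to0$. The events in (a) and (b) are given by strict inequalities, so Fatou's lemma preserves the bounds.

**Step 2: Splitting the inverse.** Let $n=p$ and $1\le m\le n/C_0$. Put $N=1000m$ and $D=N-m$, so that $N\le n/400$. Define
$$\tau:=s_{n+1-m},\qquad G:=(ZZ^\top)^{-1},\qquad\theta:=\frac{200N}{n\tau^2}.$$
Let $G_0$ be obtained from $G$ by setting all eigenvalues larger than $\tau^{-2}$ to zero. Then
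$$0\preceq G_0\preceq G,\qquad\|G_0\|\le\tau^{-2},\qquad\operatorname{rank}(G-G_0)\le m.$$
Put $I:=\{i:(G_0)_{ii}\ge\theta\}$.

For $B\subseteq[n]$ with $|B|=N$, project the rows $z_i$, $i\in B$, onto the orthogonal complement of the other rows. Let $U_B$ be the Gram matrix of these projections. Let $\widehat U_B$ be the Gram matrix after they have been scaled to unit length. The Schur complement formula gives
$$U_B=(G_{BB})^{-1}.$$
Given the rows outside $B$, the projections are i.i.d. in an $N$-dimensional space, so Lemma B.2 applies to both Gram matrices.

**Step 3: The set $I$ is rarely large.** We show that
$$\mathbb P(|I|\ge n/2)\le e^{-N/4}.\tag{4}$$

Fix a realization with $|I|\ge n/2$. Choose vectors $c_1,\dots,c_n$ with Gram matrix $G_0$, and put $\hat c_i:=c_i/|c_i|$ for $i\in I$. Then
$$\Big\|\frac1{|I|}\sum_{i\in I}\hat c_i\hat c_i^\top\Big\|\le\frac{2}{n\theta\tau^2}=\frac1{100N}.$$
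Hence the mean squared distance of the $\hat c_i$ from any subspace of dimension at most $N$ is at least $0.99$.

Draw $i_1,\dots,i_N$ independently and uniformly from $I$, and write $\mathbb E'$ for the expectation over this draw. Let $\Gamma_j$ be the Gram matrix of $\hat c_{i_1},\dots,\hat c_{i_j}$. Put $\Gamma:=\Gamma_N$ and $d_j:=\mathbb E'\det\Gamma_j$, with $d_0=1$. The distance bound gives $d_{j+1}\ge0.99\,d_j$.

In the following, terms with singular $\Gamma$ count as zero. The cofactor formula gives
$$\mathbb E'\big[\det\Gamma\,\operatorname{tr}\Gamma^{-1}\big]\le Nd_{N-1}\le Nd_N/0.99 .$$
Apply Jensen's inequality to $x\mapsto x^{-N}$ under the probability measure with density $\det\Gamma/d_N$. Since $\det\Gamma\le1$, we obtain
$$\mathbb E'\big[(\operatorname{tr}\Gamma^{-1}/N)^{-N}\big]\ge d_N\,0.99^N\ge0.99^{2N}.\tag{5}$$

If $\Gamma$ is invertible, the indices are distinct and form a set $B$. Put $\Lambda:=\operatorname{diag}(|c_i|)_{i\in B}$ and $A:=\Lambda^{-1}G_{BB}\Lambda^{-1}$. Then $A\succeq\Gamma$, $\operatorname{rank}(A-\Gamma)\le m$ and $\operatorname{tr}\Gamma=N$.

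Rescaling $A^{-1}=\Lambda U_B\Lambda$ to unit diagonal gives $\widehat U_B$. Moreover, $(A^{-1})_{ii}\le(\Gamma^{-1})_{ii}$ and $(\Gamma^{-1})_{ii}\ge1$. Lemma B.1 and the AM–GM inequality therefore yield
$$e_D(\widehat U_B)\ge\frac{e_D(A^{-1})}{\prod_i(\Gamma^{-1})_{ii}}\ge e^{-m}(\operatorname{tr}\Gamma^{-1}/N)^{-N}.$$

Now sum $e_D(\widehat U_B)$ over all ordered $N$-tuples of distinct indices in $[n]$. By (5), this sum is at least $(n/2)^Ne^{-m}0.99^{2N}$ whenever $|I|\ge n/2$. By Lemma B.2, its expectation over $Z$ is at most $n^Ne^{-0.97N}$. Markov's inequality gives
$$\mathbb P(|I|\ge n/2)\le\exp\big(N(-0.97+\log2+0.001-2\log0.99)\big)\le e^{-N/4}.$$

**Step 4: Choosing rows when $I$ is small.** Let $v$ be a unit top eigenvector of $Z^\top Z$, chosen as a measurable function of that matrix. Put
$$J:=\{i\notin I:(z_i^\top v)^2\le s_1^2/(2N)\}.$$
If $|I|<n/2$, then $|J|\ge n/2-2N\ge n/4$. The set of vectors $\{z_i:i\in J\}$ does not depend on the order of the rows.

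From now on, let $B:=[N]$. For every permutation-invariant event $E\subseteq\{|I|<n/2\}$, exchangeability gives
$$\mathbb P(E)\le8^N\,\mathbb P(E\cap\{B\subseteq J\}).\tag{6}$$
If $B\subseteq J$, Lemma B.1 and the definition of $J$ give
$$e_D(U_B)\ge e^{-m}\theta^{-D},\qquad s_1^2/2\le\|Z_{B^c}\|^2\le s_1^2,\tag{7}$$
where $Z_{B^c}$ consists of the rows outside $B$.

**Step 5: Proof of (b).** Let $E:=\{|I|<n/2,\ \tau>C_0m\sqrt{\|\Sigma\|/n}\}$. Given $Z_{B^c}$, the projected rows have mean squared length at most $N\|\Sigma\|$. On $E$, we have $\theta N\|\Sigma\|\le1/100$. By (6), (7), Lemma B.2 and Markov's inequality,
$$\mathbb P(E)\le8^Ne^me^{-0.97N}100^{-D}\le e^{-0.96N}.$$
Adding (4) proves (b).

**Step 6: Proof of (a).** For $\ell\in\mathbb Z$, define
$$E_\ell:=\{|I|<n/2,\ \tau>C_0ms_1/n,\ 2^{\ell-1}<s_1^2\le2^\ell\},\qquad F_\ell:=E_\ell\cap\{B\subseteq J\}.$$
Suppose that $\mathbb P(F_\ell)>0$, and let $\nu_\ell$ be the law of $z_1$ given $F_\ell$. Given $F_\ell$ and the unordered sample, $z_1$ is uniform on $\{z_i:i\in J\}$. Therefore the second moment matrix of $\nu_\ell$ has norm at most $4\cdot2^\ell/n$.

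Put $v_\ell:=4N2^\ell/n$. On $F_\ell$, we have
$$\theta v_\ell\le\frac{1600N^2}{C_0^2m^2}=\frac1{100}.$$
By (7), $F_\ell$ is contained in both of the events
$$A_\ell:=\{2^{\ell-2}<\|Z_{B^c}\|^2\le2^\ell\}\qquad\text{and}\qquad\{e_D(U_B)\ge e^{-m}(100v_\ell)^D\}.$$

By Lemma B.3, the probability of $F_\ell$ does not decrease if the rows in $B$ are drawn i.i.d. from $\nu_\ell$. Under this new law, their projections have mean squared length at most $v_\ell$, and the law of $Z_{B^c}$ is unchanged. Conditioning on $Z_{B^c}$ and applying Lemma B.2 gives
$$\mathbb P(F_\ell)\le\mathbb P(A_\ell)\,e^me^{-0.97N}100^{-D}.$$
Since $\sum_\ell\mathbb P(A_\ell)\le2$, inequality (6) yields $\sum_\ell\mathbb P(E_\ell)\le2e^{-0.96N}$. Together with (4), the probability in (a) is at most $e^{-N/4}+2e^{-0.96N}\le e^{-m}$. ∎

## D Proof of Theorem 1

For $\gamma=1$, apply (1) with $m=\lfloor r/(2CK)\rfloor$, which is at least $k$ for large $n$.

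Now let $\gamma\ne1$ and suppose that the theorem fails. Then, along a subsequence, there are distributions with $\mathbb P(\kappa(Z)\le K)\ge e^{-o(n)}$. All limits below are along this subsequence, and "bounded" means uniformly in $n$. Put $S:=Z^\top Z$.

**Step 1: Fixing the scale.** Choose $\rho>1$ with $\rho K^2<\kappa^*(\gamma)^2$, and put $a_0:=1/(\rho K^2)$. For $\ell\in\mathbb Z$, let
$$E_\ell:=\{\kappa(Z)\le K,\ \rho^{\ell-1}<s_1^2\le\rho^\ell\}.$$
On $E_\ell$, we have $|z_i|^2\le\rho^\ell$ for all $i$, and $\sum_i|z_i|^2\ge ra_0\rho^\ell$. For large $n$, at least two rows must then satisfy $|z_i|^2\in[\delta_0\rho^\ell,\rho^\ell]$, where $\delta_0:=a_0\min\{1,\gamma\}/2$.

Let $q_\ell$ be the probability that a single row satisfies this condition. Then $\mathbb P(E_\ell)\le n^2q_\ell^2$. The intervals have bounded overlap, so $\sum_\ell q_\ell$ is bounded. Hence
$$e^{-o(n)}\le\sum_\ell\mathbb P(E_\ell)\le O(n)\,\sup_\ell\mathbb P(E_\ell)^{1/2}.$$
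After a deterministic rescaling of the rows, the event
$$E:=\{a_0\le s_r^2\le s_1^2\le1\}$$
thus has probability at least $e^{-o(n)}$.

**Step 2: Bounded rows and few outliers.** By Lemma B.3, we may replace $P_Z$ by the law of $z_1$ given $E$ and retain $\mathbb P(E)\ge e^{-o(n)}$. The second moment matrix of the new law is $\mathbb E[S|E]/n$, computed under the old law. Therefore, from now on,
$$|z|\le1,\qquad\mathbb Ezz^\top\preceq I/n.\tag{8}$$

Let $N_{\rm out}$ be the number of $i\le r$ with $s_i^2\notin[a_0,1]$. By interlacing, replacing one row changes $N_{\rm out}$ by at most $2$. McDiarmid's inequality gives $\mathbb P(N_{\rm out}=0)\le\exp(-(\mathbb EN_{\rm out})^2/(2n))$. Consequently,
$$\mathbb EN_{\rm out}=o(n).\tag{9}$$

**Step 3: Large overlaps are negligible.** Let $z,z'$ be independent with law $P_Z$. We claim that
$$\sup_{\|A\|\le1}\ n\,\mathbb E|z^\top Az'|^4\to0,\tag{10}$$
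where $A$ ranges over complex matrices. By splitting into real and imaginary parts, it suffices to consider an arbitrary sequence of real matrices $A$.

Put $v:=A^\top z$, which also satisfies (8). For fixed $\delta\in(0,1)$, let
$$\pi(v):=n\,\mathbb P(|v^\top z'|\ge\delta\mid v).$$
By (8), $\pi(v)\le\delta^{-2}$ and
$$n\,\mathbb E(v^\top z')^4\le\delta^2+\mathbb E\pi(v).$$
It is therefore enough to show that $\mathbb P(\pi(v)\ge\delta')\to0$ for every $\delta'>0$.

Take $Z$ independent of $v$. Given $v$, the number of rows with $|v^\top z_i|\ge\delta$ is binomial with mean $\pi(v)$. If $\pi(v)\ge\delta'$ and $n$ is large, this number is at least $2/\delta^2$ with probability at least some $c(\delta,\delta')>0$. In that case $v^\top Sv\ge2$, so $v^\top(S-I)_+v\ge1$, where $(\cdot)_+$ denotes the positive part. It follows that
$$c(\delta,\delta')\,\mathbb P(\pi(v)\ge\delta')\le\frac1n\mathbb E\operatorname{tr}(S-I)_+\le\frac1n\big(\mathbb EN_{\rm out}\cdot\mathbb E\operatorname{tr}S^2\big)^{1/2}.$$
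By (8), $\mathbb E\operatorname{tr}S^2=\sum_{i,j}\mathbb E(z_i^\top z_j)^2\le2n$. Now (9) proves (10).

**Step 4: A self-consistent equation.** This step follows the resolvent method that goes back to Marchenko and Pastur (1967). The concentration that is usually assumed is supplied by (10).

Assign the set $[a_0,1]$ to the smaller of the two matrices $S$ and $ZZ^\top$, and the set $\{0\}\cup[a_0,1]$ to the larger one. By (9), each matrix has, in expectation, $o(n)$ eigenvalues outside its set.

Fix $t>0$ with $t\notin[a_0,1]$. Let $f$ and $h$ be fixed bounded measurable real functions that equal $1/(\lambda-t)$ on the sets assigned to $S$ and $ZZ^\top$, respectively. Define
$$R:=\mathbb Ef(S),\qquad\alpha(z):=-t\,\mathbb E\big[h(ZZ^\top)_{nn}\mid z_n=z\big],\qquad M:=n\,\mathbb E\big[\alpha(z)zz^\top\big].$$
All three are bounded. We claim that
$$\mathbb E\big|\alpha(z)(1+z^\top Rz)-1\big|\to0,\qquad\|R(M-tI)-I\|_1=o(n).\tag{11}$$

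*Exact identities.* Fix $\eta\in(0,1)$, put $\zeta:=t+\mathrm i\eta$ and $z:=z_n$, and define
$$G:=(S-\zeta I)^{-1},\qquad G':=(S-zz^\top-\zeta I)^{-1},$$
$$x:=z^\top G'z,\qquad g:=-\zeta\big[(ZZ^\top-\zeta I)^{-1}\big]_{nn}.$$
The Schur complement and Sherman–Morrison formulas give
$$g(1+x)=1,\qquad G=G'-g\,G'zz^\top G',\qquad Gz=g\,G'z,\qquad|g|\le|\zeta|/\eta.\tag{12}$$

*Concentration.* For $j<n$, let $G''_j$ be the resolvent with rows $j$ and $n$ removed. By (12) applied to the first $n-1$ rows, removing row $j$ changes $x$ by at most $(|\zeta|/\eta)\,|z^\top G''_jz_j|^2$. The matrix $G''_j$ is independent of $(z,z_j)$ and has norm at most $1/\eta$. The Efron–Stein inequality and (10) give
$$\mathbb E\big|x-\mathbb E[x|z]\big|^2\le\frac{|\zeta|^2}{\eta^6}\sup_{\|A\|\le1}n\,\mathbb E|z^\top Az'|^4\to0.$$
If $(\tilde x,\tilde g)$ is an independent copy of $(x,g)$ given $z$, then $|g-\tilde g|=|g\tilde g|\,|x-\tilde x|$. Hence also $\mathbb E|g-\mathbb E[g|z]|^2\to0$.

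*Passing to the real axis.* Write $\epsilon$ for any quantity of size $O(\eta)+o(1)$, where the constant in $O(\eta)$ is independent of $n$ and $\eta$. On the assigned sets, $1/(\lambda-\zeta)$ and $1/(\lambda-t)$ differ by $O(\eta)$. The other eigenvalues are controlled by (9). Thus
$$\tfrac1n\mathbb E\|G-f(S)\|_F^2\le\epsilon^2,\qquad\tfrac1n\mathbb E\big\|\zeta(ZZ^\top-\zeta I)^{-1}-t\,h(ZZ^\top)\big\|_F^2\le\epsilon^2.$$
The first bound also holds for $G'$, because $\|G-G'\|_F\le2/\eta$. With (8), it gives
$$\mathbb E|(\mathbb EG'-R)z|^2\le\epsilon^2,\qquad\mathbb E|G'z|^2\le O(1)+o(1),$$
again with a constant independent of $\eta$. By exchangeability, the second bound gives $\mathbb E|g+t\,h(ZZ^\top)_{nn}|^2\le\epsilon^2$. Together with the concentration estimates, we obtain
$$\mathbb E|x-z^\top Rz|^2\le\epsilon^2,\qquad\mathbb E|g-\alpha(z)|^2\le\epsilon^2.$$
Since $g(1+x)=1$, the first expression in (11) is at most $\epsilon$.

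For the second expression, use $I+\zeta G=\sum_iGz_iz_i^\top$. Uniformly over deterministic $A$ with $\|A\|\le1$,
$$\begin{aligned}\tfrac1n\operatorname{tr}\big(A(I+tR)\big)&=\mathbb E\big[g\,z^\top AG'z\big]+\epsilon\\&=\mathbb E\big[\alpha(z)\,z^\top A(\mathbb EG')z\big]+\epsilon\\&=\tfrac1n\operatorname{tr}(ARM)+\epsilon.\end{aligned}$$
The second line uses that $G'$ and $z$ are independent. Take the supremum over $A$, let $n\to\infty$, and then let $\eta\to0$. This proves (11).

**Step 5: The equation above the spectrum.** Choose $0<a<a_0$ and $b>1$ with
$$b/a<\kappa^*(\gamma)^2.\tag{13}$$
For matrices, write $X\approx Y$ if $\|X-Y\|_1=o(n)$.

Apply Step 4 with $t=b$ and $f(\lambda)=h(\lambda)=1/(\min\{\lambda,1\}-b)$. Denote the resulting objects by $H:=-R$, $\beta:=\alpha$ and $Q:=M$, and put $y:=z^\top Hz$. Then $H\succeq I/b$, $\beta\ge1$ and $Q\succeq0$. The relations (11) become
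$$H^{-1}+Q\approx bI,\qquad\mathbb E\,d(z)\to0,\quad\text{where }d(z):=\big|\beta(z)^{-1}+y-1\big|.\tag{14}$$

It remains to compare (14) with the equation at $t=a$. From now on, $R$, $\alpha$ and $M$ refer to $t=a$. For the smaller of $S$ and $ZZ^\top$, we use the positive function
$$\psi(\lambda):=\frac1{\min\{\max\{\lambda,a_0\},1\}-a}.$$
For the larger one, we use $\psi$ with its value at $0$ changed to $-1/a$.

**Step 6.1: Contradiction, underparameterized case.** Let $\gamma<1$. Then $f=\psi$, so $R\succ0$ and $R^{-1}$ is bounded. With $x:=z^\top Rz$, the relations (11) give
$$M-R^{-1}\approx aI,\qquad\mathbb E\big|\alpha-(1+x)^{-1}\big|\to0.\tag{15}$$
Put $c_\pm:=(1\pm\sqrt\gamma)^{-2}$. By (13), $\Delta:=c_-a-c_+b>0$. Define
$$T:=(c_-R^{-1}+c_+H^{-1})^{-1}.$$
Both $T$ and $T^{-1}$ are bounded. By (14) and (15), $c_-M-c_+Q\approx T^{-1}+\Delta I$. Multiplying by $T/n$ and taking the trace gives
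$$\mathbb E\Big[\Big(\frac{c_-}{1+x}-c_+\beta\Big)z^\top Tz\Big]=\gamma+\Delta\,\frac{\operatorname{tr}T}n+o(1).\tag{16}$$

We bound the left side. For $z\ne0$, the scalar case of (2) gives
$$\frac1{1+x}\le(1-\sqrt\gamma)^2+\frac\gamma x,\qquad\beta+\frac\gamma y\ge\frac{(1+\sqrt\gamma)^2}{\beta^{-1}+y}\ge(1+\sqrt\gamma)^2\big(1-d(z)\big).$$
Hence
$$\frac{c_-}{1+x}-c_+\beta\le\gamma\Big(\frac{c_-}x+\frac{c_+}y\Big)+d(z).$$
With $w:=Tz$, the Cauchy–Schwarz inequality shows that
$$z^\top Tz=c_-\,w^\top R^{-1}w+c_+\,w^\top H^{-1}w\ge(z^\top Tz)^2\Big(\frac{c_-}x+\frac{c_+}y\Big).$$
The left side of (16) is therefore at most $\gamma+o(1)$. This is a contradiction, because $\Delta>0$ and $\operatorname{tr}T/n$ is bounded away from zero.

**Step 6.2: Contradiction, overparameterized case.** Let $\gamma>1$. Then $h=\psi$, so $\tilde\alpha:=-\alpha$ is positive and bounded away from zero, and $P:=-M\succeq0$. With $x:=-z^\top Rz$, the relations (11) give
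$$-R\approx(aI+P)^{-1},\qquad\mathbb E\big|x-1-\tilde\alpha^{-1}\big|\to0.\tag{17}$$
Define
$$w(z):=(\tilde\alpha^{-1}+\beta^{-1})^{-1},\qquad T:=n\,\mathbb E\big[w(z)zz^\top\big].$$
The matrix $T$ is positive semidefinite and bounded. By (14) and (17),
$$\tfrac1n\operatorname{tr}\big(T(-R-H)\big)=\mathbb E\big[w(z)(x-y)\big]\to1.\tag{18}$$
Since $R$ and $H$ are bounded, $\operatorname{tr}T/n$ is bounded away from zero.

Put $u:=\gamma^{-1/2}$, so that $\kappa^*(\gamma)=(1+u)/(1-u)$. By (13), we can fix $\delta\in(0,a)$ with
$$\Delta:=\frac{(1+u)^2}{b+\delta}-\frac{(1-u)^2}{a-\delta}>0.$$
Let $P_\delta:=P+\delta I$ and $Q_\delta:=Q+\delta I$. By (2) and (14),
$$(aI+P)^{-1}\preceq\frac{(1-u)^2}{a-\delta}I+u^2P_\delta^{-1},$$
$$H+u^2Q_\delta^{-1}\succeq(1+u)^2(H^{-1}+Q_\delta)^{-1}\approx\frac{(1+u)^2}{b+\delta}I.$$
Inserting these bounds and (17) into (18) gives
$$1\le\frac{u^2}n\operatorname{tr}\big(T(P_\delta^{-1}+Q_\delta^{-1})\big)-\Delta\,\frac{\operatorname{tr}T}n+o(1).\tag{19}$$

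For $\xi=\xi_1+\xi_2$, the Cauchy–Schwarz inequality gives
$$w(z)\,(z^\top\xi)^2\le\tilde\alpha(z)\,(z^\top\xi_1)^2+\beta(z)\,(z^\top\xi_2)^2.$$
Taking expectations and using (3), we obtain $T\preceq(P_\delta^{-1}+Q_\delta^{-1})^{-1}$. The first term on the right of (19) is thus at most $u^2p/n$, which tends to $1$. Since $\Delta\operatorname{tr}T/n$ is bounded away from zero, (19) is impossible. ∎

## E Proofs for Section 4

**Proof of Corollary 4.** Let $u_i$ be the left singular vectors of $Z$. By (FRK),
$$L(\beta_T)-\min L=\frac1n\sum_{i\le r}q(s_i^2)^2(u_i^\top y)^2.$$
By (NOI), $\mathbb E[(u_i^\top y)^2|Z]\ge\sigma^2$.

If $s_i\le s_1/(2T_*)$, then $q(s_i^2)\ge1/2$. For constant steps, this follows from Bernoulli's inequality. For a general stable method, it follows from Markov's polynomial inequality, which gives $|q'|\le2T^2/s_1^2$ on $[0,s_1^2]$.

By Theorem 2(a), there are at least $m$ such singular values with probability at least $1-e^{-m}$. The conditional expectation is then at least $\sigma^2m/(4n)$. Finally, $m\ge r/(4CT_*)$ and $n\le r+k\le2r$. ∎

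**Proof of Theorem 5.** Let $W:=Z\Sigma^{-1/2}$. Its rows satisfy $\mathbb Ew_iw_i^\top=I$.

**Step 1: Overparameterized case.** The matrix $\Sigma^{1/2}Z^+$ is a right inverse of $W$. As in Holzmüller (2021), it follows that
$$V\ge\|W^+\|_F^2=\sum_id_i^{-2},$$
where $d_i$ is the distance of $w_i$ from the span of the other rows. By the AM–GM inequality, $(n/V)^m\le(\prod_id_i^2)^{m/n}$. A second application bounds this by the average of $\prod_{i\in B}d_i^2$ over all sets $B$ of size $m$. Exchangeability and successive conditioning give
$$\mathbb E(n/V)^m\le\mathbb E\prod_{i=n-m+1}^n\operatorname{dist}\big(w_i,\operatorname{span}\{w_j:j<i\}\big)^2=\prod_{i=n-m+1}^n(p-i+1)=(k)_m.$$

**Step 2: Underparameterized case.** Extend the sample by $m$ independent rows, and put $S_j:=\sum_{i\le j}w_iw_i^\top$. Then $V=\operatorname{tr}S_n^{-1}$, and the matrix determinant lemma gives
$$\frac{\det S_n}{\det S_{n+m}}=\prod_{j=n+1}^{n+m}\frac1{1+w_j^\top S_{j-1}^{-1}w_j}\ge\prod_{j=n+1}^{n+m}\frac1{1+w_j^\top S_n^{-1}w_j}.$$
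By Jensen's inequality, the conditional expectation of the right side given $W$ is at least $(1+V)^{-m}$. By the Cauchy–Binet formula and exchangeability, the left side has expectation
$$\binom np\Big/\binom{n+m}p=\frac{(k)_m}{(n+1)_m}.$$

**Step 3: Tail bound.** Let $k\le r$ and $m:=\lceil\varepsilon k/2\rceil\le n$. If $p\le n$, the event $V\le(1-\varepsilon)p/k$ implies $1+V\le(1-\varepsilon/2)(n+1)/k$, because $n+1=p+k\le2p$. In both cases, Markov's inequality therefore gives
$$\mathbb P\big(V\le(1-\varepsilon)r/k\big)\le\Big(1-\frac\varepsilon2\Big)^m\frac{(k)_m}{k^m}\le\exp\Big(-\frac{\varepsilon m}2+\frac{m(m-1)}{2k}\Big)\le e^{-\varepsilon^2k/8}.\qquad∎$$
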